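\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{One Hidden Qubit Removes the Bad Local Minima of IQP Born Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Adaptive algorithms build instantaneous quantum polynomial (IQP) Born machines by following the derivatives of a loss, and the common one-body seed makes them blind to all gates of even order.
It has been open how much loss this blindness causes and whether training succeeds once it is lifted.
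Here we answer both questions for the Kullback-Leibler divergence.
Gradient flow from the one-body seed loses $\Omega(n)$ bits on an Ising chain of $n$ spins.
Access to every gate is not enough, since the circuit with all gates has strict local minima that lose more than $n-3$ bits.
A single unmeasured qubit changes this.
For every $n$ and every target $q$, each local minimum of the circuit with all gates then has an output distribution $p$ with $p(x)\geq q(x)/4$ for all $x$, and so loses at most two bits in total.
Perturbed gradient descent approaches this bound from any starting point, in a number of steps polynomial in the number of gates.
The bound is optimal up to a constant factor for any fixed number of unmeasured qubits.
We also give a gradient-free growth rule that converges linearly to constant loss from any seed, and we show that every distribution lies within one bit of an IQP distribution with no additional qubit.
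\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A generative model is useful only if training finds good parameters for it.
A Born machine generates bitstrings by measuring a parameterized quantum state, and its loss is a nonconvex function of the gate angles.
Instantaneous quantum polynomial (IQP) Born machines use commuting gates.
Their expectation values can be estimated classically \cite{recio}, although sampling from them is believed to be classically hard \cite{bjs}.

Adaptive algorithms grow a circuit from a seed by adding the gates with the largest gradients \cite{grimsley}.
W\"olckert et al.~\cite{woelckert} determined which gates such an algorithm can see in an IQP circuit.
The seed of one-qubit gates never sees a gate on an even number of qubits, and a seed that also contains a spanning tree sees all gates.
Their theorems concern the gates that can be selected and give no bound on the loss that training reaches.
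One would like to know how much the blindness costs, and under which conditions no trap of large loss remains.

In this work, we settle these questions up to constant factors for the Kullback-Leibler (KL) divergence.
Our main result is Theorem~\ref{thm:curvature}.
Add one qubit that is not measured, and make all gates available.
Then the Hessian of the KL divergence $L$ satisfies
\begin{equation}\label{eq:headline}
    \lambda_{\min}(\nabla^2L)\leq4-e^{L}
\end{equation}
wherever $\log4<L<\infty$.
The inequality holds for every target, for any number $n$ of measured qubits and at all angles.
Every local minimum is thus within two bits of the target.
It even gives each single bitstring at least a quarter of its target probability.

Neither the extra qubit nor the constant can be dispensed with.
Without the qubit, strict local minima lose more than $n-3$ bits, even on targets that the circuit represents exactly.
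With any fixed number of extra qubits, the global minimum loses a constant on some targets.
Blindness fits into the same picture, because it costs exactly one qubit.
A blind circuit without extra qubits has essentially real amplitudes whose signs continuous training cannot change, and this forces an extensive loss on Ising models.

Section~\ref{sec:prelims} fixes the notation, and Sec.~\ref{sec:related} discusses earlier work.
Section~\ref{sec:cost} gives the lower bounds, and Sec.~\ref{sec:hidden} the main theorem and its consequences.
Section~\ref{sec:method} derives training methods that need no extra qubit or only polynomially many gates.
Section~\ref{sec:conclusion} states the limits of the results.
The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelims}

\subsection{IQP circuits with hidden qubits}

We consider $n$ measured qubits and $m\geq0$ hidden qubits, which are discarded.
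The circuit
\begin{equation}
    U_\theta=\prod_{g\in\mathcal{G}}\exp(\ii\theta_gX^g),\qquad\mathcal{G}\subseteq\F_2^{n+m}\setminus\{0\},
\end{equation}
acts on the all-zero state, where $X^g=\bigotimes_jX^{g_j}$.
The order of a gate is the Hamming weight $|g|$.
We call the circuit \emph{complete} if $\mathcal{G}$ contains every nonzero vector, and \emph{odd} if $\mathcal{G}$ consists of the vectors of odd weight.
A sparse circuit is a point of the complete circuit at which most angles vanish.
With exact gradients, adaptive growth from the one-body seed stays inside the odd circuit \cite{woelckert}.

We write $\chi_x(z)=(-1)^{x\cdot z}$ and $K=2^m$, and $\E$ with a subscript denotes a uniform average.
The eigenvalues of $U_\theta$ in the $X$ basis are
\begin{equation}
    u_w(z)=e^{\ii\phi(z,w)},\qquad\phi(z,w)=\sum_g\theta_g\chi_g(z,w),
\end{equation}
for $z\in\F_2^n$ and $w\in\F_2^m$.
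In the complete circuit, $\phi$ is an arbitrary real function up to an irrelevant constant.
We call $w$ a branch and define its amplitudes by
\begin{equation}
    \psi_w(x)=\E_z[u_w(z)\chi_x(z)].
\end{equation}
Parseval's identity on the hidden register gives the output distribution \cite{kurkin}
\begin{equation}
    p(x)=\E_w|\psi_w(x)|^2=\|\psi(x)\|^2.
\end{equation}
Here $\psi(x)\in\mathbb{C}^K$, and $\mathbb{C}^K$ carries the normalized inner product $\langle a,b\rangle=\E_w[\bar a_wb_w]$.
We drop the index $w$ when $m=0$.

\subsection{Loss function}

For a target $q$ and $\tau\geq0$, let
\begin{equation}\label{eq:loss}
    r(x)=\frac{q(x)}{p(x)+\tau},\qquad L_\tau=\sum_{x:\,q(x)>0}q(x)\log r(x),
\end{equation}
with $r(x)=0$ if $q(x)=0$.
We take $\tau=0$ unless stated otherwise, so that $L=L_0$ is the KL divergence of $q$ from $p$.
Logarithms are natural, and one bit equals $\log2$.
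Jensen's inequality gives
\begin{equation}\label{eq:overlap}
    L\geq-2\log F,\qquad F=\sum_x\sqrt{p(x)q(x)}.
\end{equation}

\begin{definition}[Stable point]
    A point $\theta$ is stable for a loss if the loss is finite there and its Hessian is positive semidefinite.
\end{definition}

Every local minimum with finite loss is stable.

\section{Related work}\label{sec:related}

Work on the trainability of IQP Born machines has centered on the maximum mean discrepancy (MMD).
It bounds the variance of gradients or losses at random angles \cite{shen} or near a chosen initialization \cite{lerch}.
Lee and Kim~\cite{leekim} extend such bounds to hidden qubits and show that the gradients which separate the branches vanish when the branches coincide.
These guarantees concern the start of training and do not bound its final loss.
Kurkin et al.~\cite{kurkin} prove that $n+1$ hidden qubits suffice to represent every distribution, and Tolotti et al.~\cite{tolotti} build mixtures of IQP circuits by boosting.
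Lee et al.~\cite{leemagann} study the local optima of commuting circuits with exponentially many gates for MaxCut, where the cost is linear in $p$.
Our bound covers all local minima for arbitrary target distributions and uses two branches.

The number of branches plays the role of the rank in a Burer-Monteiro factorization.
For generic linear costs, that theory excludes spurious minima at a rank of order $2^{n/2}$ \cite{boumal}.
The closest result to ours is due to Mei et al.~\cite{mei}, who bound the additive error of all local optima of a linear cost at constant rank.
We borrow the idea of averaging the Hessian over random directions from their work and from Ref.~\cite{mcraeboumal}.
McRae~\cite{mcrae} applies related methods to phase retrieval.
In our problem, the logarithm adds a positive term to the Hessian that can be as large as the negative one.
The new ingredient is a family of directions along which this term cancels.

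In harmonic analysis, the theorem of de Leeuw, Kahane and Katznelson \cite{dlkk} and its extension by Nazarov~\cite{nazarov} provide bounded functions whose Fourier coefficients dominate a given square-summable sequence.
The mere existence of circuits with constant loss is a statement of this kind.
Ortega-Moreno~\cite{ortega} obtains pointwise bounds from a weighted product of moduli in his proof of Ball's complex plank theorem.
Our growth rule iterates the M\"obius maps of the Schur algorithm \cite{schur}, and Fournier~\cite{fournier} used a related recursion to prescribe lacunary Fourier coefficients.

\section{The cost of blindness}\label{sec:cost}

\subsection{Real amplitudes}

Deleting the last coordinate maps the odd vectors of $\F_2^\nu$ bijectively onto $\F_2^{\nu-1}$.
An odd circuit on $\nu$ qubits therefore defines a complete circuit on $\nu-1$ qubits, in which the angle of the unit vector $e_\nu$ becomes a global phase.

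\begin{lemma}[Blindness costs one qubit]\label{lem:odd}
    Let $\Psi$ and $\psi$ be the amplitudes of these two circuits, and write $x=(x',x_\nu)$.
    Then
    \begin{equation}
        \Psi(x)=\begin{cases}\re\psi(x')&\text{if $|x|$ is even,}\\ \ii\im\psi(x')&\text{if $|x|$ is odd.}\end{cases}
    \end{equation}
    For $m\geq1$, the odd circuit with $m$ hidden qubits is thus the same parameterized model as the complete circuit with $m-1$ hidden qubits, apart from one redundant angle.
\end{lemma}

\begin{proof}
    Expanding the gates writes $\psi(x')$ as the sum of $\ii^{|J|}\prod_{g\in J}\sin\theta_g\prod_{g\notin J}\cos\theta_g$ over all sets $J$ of odd vectors whose sum is $(x',0)$ or $(x',1)$.
    The sets with sum $x$ give $\Psi(x)$, and they satisfy $|J|\equiv|x|\pmod2$.
    Summing $|\Psi(x)|^2$ over $x_\nu$ proves the last claim.
\end{proof}

For $m=0$, the numbers $\ii^{-|x|}\Psi(x)$ are real.
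A change of sign has to pass through $p(x)=0$, where the loss of a target with full support is infinite.
We quantify the effect for Ising targets
\begin{equation}\label{eq:ising}
    q(x)\propto\exp\Bigl(\sum_{i<j}J_{ij}s_is_j+\sum_ib_is_i\Bigr),\quad s_i=(-1)^{x_i},
\end{equation}
of width $W=\max_i(|b_i|+\sum_{j\neq i}|J_{ij}|)$, where $J_{ji}=J_{ij}$.
An induced matching is a set of disjoint pairs of spins with no coupling between different pairs.

\begin{theorem}[Sign trap]\label{thm:sign}
    Consider the odd circuit with $n\geq2$ and $m=0$.
    \begin{enumerate}
        \item For every target there are angles with $L\leq3\log2$.
        \item Let $q$ be an Ising target with an induced matching $\mathcal{M}$.
        Along every continuous path of finite loss that starts with only one-body angles nonzero,
        \begin{equation}
            L\geq\frac{e^{-4W}}{4}\sum_{\{i,j\}\in\mathcal{M}}\tanh^2J_{ij}.
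        \end{equation}
    \end{enumerate}
\end{theorem}

Appendix~\ref{app:sign} gives the proof.
Adaptive growth adds gates at angle zero, so with gradient flow between the rounds it follows such a path.
On a chain or lattice with couplings of fixed magnitude and bounded fields, it loses $\Omega(n)$ bits however many gates it adds.
By the first statement, the visible gates could fit the target to three bits.
The loss comes from the signs that the seed fixes.

\subsection{Traps with all gates present}

Making every gate visible does not exclude an extensive loss.

\begin{theorem}[Bad minima]\label{thm:bad}
    Consider the complete circuit with $n\geq4$ and $m=0$.
    For all targets in a nonempty open set, $L$ has a local minimum with positive definite Hessian and
    \begin{equation}
        L>(n-3)\log2.
    \end{equation}
    For odd $n$, this set contains a target that the circuit represents exactly.
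\end{theorem}

Here open refers to the topology of the probability simplex, and Appendix~\ref{app:bad} gives the proof.
The uniform distribution loses at most $n$ bits on any target, so these minima are essentially as bad as that trivial bound.
They attract gradient flow from an open set of angles, and no derivative of any order reveals a way out.
Optimizing single gates over their full range of angles \cite{ostaszewski} can stall as well (Example~\ref{ex:single}).

\section{One hidden qubit}\label{sec:hidden}

\subsection{Curvature}

Let $\rho_m=2/(1-2^{-m})$, so that $\rho_1=4$ and $\rho_m$ decreases to $2$.

\begin{theorem}[No bad minima]\label{thm:curvature}
    Consider the complete circuit with $m\geq1$, any target $q$ and any $\tau\geq0$.
    At every point where $R=\max_xr(x)$ is finite and exceeds $\rho_m$,
    \begin{equation}\label{eq:curvature}
        \lambda_{\min}(\nabla_\theta^2L_\tau)\leq\rho_m-R.
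    \end{equation}
    Consequently, every stable point of $L$ satisfies
    \begin{equation}\label{eq:dominate}
        p(x)\geq\frac{1-2^{-m}}{2}\,q(x)\quad\text{for all }x,
    \end{equation}
    and in particular $L\leq\log\rho_m\leq2\log2$.
\end{theorem}

Appendix~\ref{app:curvature} gives the proof, and Eq.~\eqref{eq:headline} follows from $R\geq e^L$.
The idea is to pick the most underweighted bitstring $y$ and move the phase function in the direction
\begin{equation}\label{eq:direction}
    h(z,w)=2\chi_y(z)\re\bigl(e^{\ii\beta}c_w\overline{u_w(z)}\bigr),\qquad c\in\mathbb{C}^K.
\end{equation}
This move injects an amplitude proportional to $c$ at $y$.
It also disturbs the other amplitudes, but on average over $\beta$ the cost of that disturbance is bounded independently of $R$.
The second-order gain at $y$ is at least proportional to $R$ if $p(y)$ is unchanged to first order for all $\beta$.
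That requirement is one complex linear equation for $c$.
A single branch generally leaves only the solution $c=0$, whereas two branches always leave a nonzero solution.

Equation~\eqref{eq:dominate} says that $p$ is a mixture in which the exact target has weight at least $1/4$.
No mode is dropped, however rare it is.
For adaptive search over the pool of all gates, the bound holds at any circuit whose joint Hessian in the active and candidate angles is positive semidefinite, regardless of the seed and of how few gates are active.
By Lemma~\ref{lem:odd}, two hidden qubits give the same guarantee with gates of odd order alone.
Table~\ref{tab:summary} collects the three regimes.

\begin{table}
\caption{Worst-case KL divergence in bits against the number $m$ of hidden qubits.}\label{tab:summary}
\begin{ruledtabular}
\begin{tabular}{ccl}
Odd & Complete & Behavior \\
\hline
$m=0$ & -- & flow from the one-body seed: $\Omega(n)$ \\
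$m=1$ & $m=0$ & some local minima: $>n-3$ \\
$m\geq2$ & $m\geq1$ & all local minima: $\leq2$ \\
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Convergence}

Training does not have to compute the Hessian.

\begin{corollary}[Training]\label{cor:training}
    Consider the complete circuit with one hidden qubit and $D=2^{n+1}-1$ gates, and any target.
    \begin{enumerate}
        \item From almost every initial point, gradient flow on $L$ converges to a circuit with $p(x)\geq q(x)/4$ for all $x$.
        \item Let $0<\varepsilon,\delta<1$.
        From every initial point, perturbed gradient descent \cite{jin} on $L_{\varepsilon/2}$ returns with probability at least $1-\delta$ a circuit with $p(x)\geq q(x)/4-\varepsilon$ for all $x$.
        The number of steps is polynomial in $D$, $1/\varepsilon$ and $\log(1/\delta)$.
    \end{enumerate}
\end{corollary}

Appendix~\ref{app:training} gives the proof.
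A constant loss is the best guarantee that few hidden qubits allow.

\begin{theorem}[Floor]\label{thm:floor}
    Let $q$ be uniform on the $n$ unit vectors.
    Every IQP circuit with $m$ hidden qubits has
    \begin{equation}
        L\geq\log\frac4\pi-2\log\Bigl(1+\sqrt{\pi2^m/n}\Bigr).
    \end{equation}
\end{theorem}

Appendix~\ref{app:floor} gives the proof.
The factor $\pi/4$ is familiar as the efficiency of a phase-only hologram with a random diffuser \cite{goodman}.
For fixed $m\geq1$ and large $n$, the best circuit can thus lose more than $0.34$ bits, while the worst local minimum loses at most two.

\subsection{Other likelihood losses}

Large models are trained on quantities that are easier to estimate than single probabilities.
Let $\omega_j>0$ be finitely many weights that sum to one, let $k_j\geq0$ be functions on $\F_2^n$, and put
\begin{equation}
    \mathcal{L}(p)=-\sum_j\omega_j\log\sum_xk_j(x)p(x).
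\end{equation}
This form includes the likelihood of incomplete or noisy data and the likelihood of a kernel-smoothed model.
It also includes the average likelihood of marginals on small subsets, which depends only on Pauli $Z$ expectation values of low order.

\begin{theorem}[Likelihood losses]\label{thm:likelihood}
    For the complete circuit with $m\geq3$, every stable point of $\mathcal{L}$ satisfies
    \begin{equation}
        \mathcal{L}(p)-\mathcal{L}(p^*)\leq\log\frac{2K}{K-1-2\sqrt K}<\log12
    \end{equation}
    for every probability distribution $p^*$ on $\F_2^n$.
\end{theorem}

Appendix~\ref{app:likelihood} gives the proof.

\section{Method}\label{sec:method}

\subsection{Growth by M\"obius steps}

The direction in Eq.~\eqref{eq:direction} has a finite version, which escapes the minima of Theorem~\ref{thm:bad} without a hidden qubit.
Let $m=0$.
The M\"obius step at a bitstring $y$ with a complex parameter $|c|<1$ replaces $u$ by
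\begin{equation}\label{eq:mobius}
    u^{\mathrm{new}}(z)=\frac{u(z)+c\chi_y(z)}{1+\bar c\chi_y(z)u(z)}.
\end{equation}
Since $|u^{\mathrm{new}}|=1$, the result is again an IQP circuit.
A step generally changes exponentially many angles, but the pair $(y,c)$ describes it completely.
Evaluating $u(z)$ after $T$ steps takes $O(nT)$ arithmetic operations beyond those for the seed.
The Pauli $Z$ expectation values $\E_z[\overline{u(z)}u(z\oplus a)]$ therefore remain classically estimable.

Greedy M\"obius growth takes in each round the step of lowest loss among those with $|c|^2=q(y)/2$ or $c=0$.
Its pool holds one candidate with a free phase for each bitstring in the support of $q$.

\begin{theorem}[Growth]\label{thm:growth}
    Let $m=0$, let $q$ have support of size $M$, and take any IQP circuit as the seed.
    \begin{enumerate}
        \item If the seed has finite loss $L^{(0)}$, then after $T$ rounds of greedy M\"obius growth
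        \begin{equation}
            L^{(T)}\leq\log(2e)+e^{-T/M}L^{(0)}.
        \end{equation}
        \item There is an explicit sequence of $M$ steps with independent uniform phases after which
        \begin{equation}
            \E\log p(x)\geq\log\frac{q(x)}2
        \end{equation}
        for every $x$ in the support of $q$.
        In particular, some IQP circuit without hidden qubits has $L\leq\log2$.
    \end{enumerate}
\end{theorem}

Appendix~\ref{app:growth} gives the proof.
For an empirical distribution, the rate depends on the number of data points and not on the number of qubits.

\subsection{Borrowing the hidden qubit}

A measured qubit can serve as the hidden qubit during training.
Let $m=0$, write $x=(x',x_n)$, and train the complete circuit to a stable point of the KL divergence of the marginals on $x'$.
Theorem~\ref{thm:curvature} gives $\max_w|\psi_w(x')|^2\geq q(x)/4$, where $w$ labels the two branches of the last qubit.
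Shifting the one-body angle of that qubit by $t$ yields
\begin{equation}
    p(x)=\tfrac14\bigl|e^{\ii t}\psi_0(x')+(-1)^{x_n}e^{-\ii t}\psi_1(x')\bigr|^2.
\end{equation}
By Jensen's formula, the average of $\log p(x)$ over $t$ equals $\log(\max_w|\psi_w(x')|^2/4)\geq\log(q(x)/16)$.
One final optimization over $t$ therefore gives a loss of at most four bits on all $n$ qubits.

\subsection{Circuits of polynomial size}

Split the measured qubits into $B$ blocks of size at most $k$.
Give each block one hidden qubit and all gates on its qubits, which makes fewer than $2^{k+1}B$ gates.
The output is a product over the blocks.
Hence $L$ is the sum of the block losses and the constant $I=\sum_bH(q_b)-H(q)$, where $H$ is the entropy and $q_b$ is the marginal on block $b$.
By Theorem~\ref{thm:curvature}, every stable point has $L\leq I+2B\log2$.

For a Markov chain cut into consecutive blocks, $I$ is the sum of the mutual informations of the $B-1$ pairs of neighboring bits at the cuts, so $I\leq(B-1)\log2$.
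With $k=\lceil\log_2n\rceil$, a circuit with $O(n^2/\log n)$ gates thus loses $O(1/\log n)$ bits per qubit at every local minimum.
On a uniform Ising chain, Theorem~\ref{thm:sign} keeps the one-body seed at a constant loss per qubit even with exponentially many gates.

\section{Conclusion}\label{sec:conclusion}

Gradient blindness removes exactly one qubit from an IQP Born machine, and one qubit decides whether training can end at an extensive KL divergence.
A seed that sees all gates leaves local minima of almost maximal loss in place.
One hidden qubit in addition brings every local minimum within two bits of every target.

The main theorem needs all gates to be available, so it gives polynomial training time only on registers or blocks of logarithmic size.
M\"obius growth has a short description for targets of small support but uses gates outside the usual pool.
We make no claim about generalization, quantum advantage or the MMD loss.
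The sharp constants also remain open.
Without hidden qubits, the worst-case KL divergence from the best IQP circuit lies between $\log(4/\pi)$ and $\log2$ as $n\to\infty$.

\appendix

\section{Derivation of the averaged curvature}\label{app:derivation}

Fix $y\in\F_2^n$ and $c\in\mathbb{C}^K$, and let $h$ be as in Eq.~\eqref{eq:direction}.
Up to a global phase, the line $\phi+th$ is the line $\theta+tv$ in the complete circuit, where $v_g=\E_{z,w}[h\chi_g]$ for $g\neq0$.
Let $\beta$ be uniform on $[0,2\pi)$.
Since $|u_w|=|\chi_y|=1$,
\begin{equation}\label{eq:norm}
    \E_\beta h(z,w)^2=2|c_w|^2,\qquad\E_\beta\sum_gv_g^2\leq2\|c\|^2,
\end{equation}
where the second relation uses Parseval's identity.

Primes denote derivatives in $t$ at $t=0$.
We have $\psi'=\ii\eta$ and $\psi''=-\xi$ with $\eta_w(x)=\E_z[u_wh\chi_x]$ and $\xi_w(x)=\E_z[u_wh^2\chi_x]$.
At each $x$, this gives
\begin{equation}
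    p'=-2\im\langle\psi,\eta\rangle,\qquad p''=2\|\eta\|^2-2\re\langle\psi,\xi\rangle.
\end{equation}
From $u_wh=\chi_y(e^{\ii\beta}c_w+e^{-\ii\beta}\bar c_wu_w^2)$ we obtain
\begin{align}
    \eta(x)&=e^{\ii\beta}\delta_{xy}c+e^{-\ii\beta}d(x),\\
    d_w(x)&=\bar c_w\,\E_z[u_w^2\chi_{x\oplus y}].\label{eq:d}
\end{align}
Equation~\eqref{eq:norm} gives $\E_\beta\xi_w=2|c_w|^2\psi_w$, and the cross term in $\|\eta\|^2$ averages to zero.
Therefore
\begin{equation}\label{eq:first}
    p'(x)=-2\im\Bigl[e^{\ii\beta}\bigl(\delta_{xy}\langle\psi(x),c\rangle-\langle d(x),\psi(x)\rangle\bigr)\Bigr]
\end{equation}
and
\begin{equation}\label{eq:second}
\begin{split}
    \E_\beta p''(x)={}&2\delta_{xy}\|c\|^2+2\|d(x)\|^2\\
    &-4\,\E_w\bigl[|c_w|^2|\psi_w(x)|^2\bigr].
\end{split}
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

\begin{proof}
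    Let $\tilde q$ be the marginal of $q$ on the first $n-1$ bits.
    By Theorem~\ref{thm:growth}, whose proof is independent of this one, some complete circuit on $n-1$ qubits with amplitudes $\psi$ has loss at most $\log2$ for $\tilde q$.
    Take the corresponding odd circuit and choose $\theta_{e_n}$ uniformly.
    Both $\log\cos^2$ and $\log\sin^2$ have average $-\log4$, so by Lemma~\ref{lem:odd} the average of $\log p(x)$ is $\log|\psi(x')|^2-\log4$.
    Since $q(x)\leq\tilde q(x')$, the average loss is at most $3\log2$.
    This proves the first statement.

    For the second statement, write $|\sqrt p\rangle=\sum_x\sqrt{p(x)}|x\rangle$.
    A one-body circuit has amplitudes $\prod_j(\cos\theta_j)^{1-x_j}(\ii\sin\theta_j)^{x_j}$.
    Hence at the start of the path
    \begin{equation}\label{eq:frozen}
        U_\theta|0\rangle=\pm Z^aS^{\otimes n}|\sqrt p\rangle
    \end{equation}
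    for some $a\in\F_2^n$, with $S=\operatorname{diag}(1,\ii)$.
    Along the path, the numbers $\ii^{-|x|}\langle x|U_\theta|0\rangle$ are real by Lemma~\ref{lem:odd} and nonzero because the loss is finite.
    Their signs are constant, so Eq.~\eqref{eq:frozen} holds throughout.

    For $g\neq0$, the operator $X^g$ commutes with $U_\theta$ and thus has expectation zero in $U_\theta|0\rangle$.
    Conjugation with $Z^aS^{\otimes n}$ turns $X^g$ into $\pm Y^g$, so
    \begin{equation}\label{eq:noY}
        \langle\sqrt p|Y^g|\sqrt p\rangle=0\quad\text{for all }g\neq0.
    \end{equation}
    Put $\delta_{ij}=e^{-2W}\tanh J_{ij}$ and define the positive definite operator
    \begin{equation}
        A=\prod_{\{i,j\}\in\mathcal{M}}\bigl(1+\tfrac12\delta_{ij}Y_iY_j\bigr).
    \end{equation}
    Inverting each factor and using Eq.~\eqref{eq:noY} gives
    \begin{equation}
        \langle\sqrt p|A^{-1}|\sqrt p\rangle=\prod_{\mathcal{M}}(1-\delta_{ij}^2/4)^{-1}.
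    \end{equation}

    Now condition $q$ on the spins outside $\mathcal{M}$.
    The pairs become independent, with distributions
    \begin{equation}
        \pi(x_i,x_j)=\mathcal{Z}^{-1}\exp(J_{ij}s_is_j+f_is_i+f_js_j).
    \end{equation}
    Here $|f_i|,|f_j|\leq W$, so $\mathcal{Z}\leq4e^{2W}\cosh J_{ij}$.
    The expectation of $Y_iY_j$ in $|\sqrt\pi\rangle$ is
    \begin{equation}
        2\sqrt{\pi(0,1)\pi(1,0)}-2\sqrt{\pi(0,0)\pi(1,1)}=-\frac{4\sinh J_{ij}}{\mathcal{Z}}.
    \end{equation}
    Each factor of $A$ therefore has a conditional expectation between $0$ and $1-\delta_{ij}^2/2$.
    Averaging over the other spins gives $\langle\sqrt q|A|\sqrt q\rangle\leq\prod_{\mathcal{M}}(1-\delta_{ij}^2/2)$.
    The Cauchy-Schwarz inequality for $A^{-1/2}|\sqrt p\rangle$ and $A^{1/2}|\sqrt q\rangle$ yields
    \begin{equation}
        F^2\leq\prod_{\mathcal{M}}\frac{1-\delta_{ij}^2/2}{1-\delta_{ij}^2/4}\leq\prod_{\mathcal{M}}\bigl(1-\delta_{ij}^2/4\bigr).
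    \end{equation}
    By Eq.~\eqref{eq:overlap}, $L\geq\sum_{\mathcal{M}}\delta_{ij}^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bad}}\label{app:bad}

\begin{proof}
    Put $N=2^{n-1}$ and $\delta=1/n$.
    Write $x=(x_1,y)$ and $z=(z_1,v)$ with $y,v\in\F_2^{n-1}$.
    Let $q(0,0)=\delta$ and $q(1,y)=(1-\delta)/N$ for all $y$, and let $q$ vanish elsewhere.
    We parameterize the complete circuit by
    \begin{equation}
        \phi(z_1,v)=\alpha_v+(-1)^{z_1}\gamma_v,\qquad\sum_v\alpha_v=0,
    \end{equation}
    which is an invertible linear change of coordinates.
    The amplitudes are
    \begin{align}
        \psi(0,y)&=\E_v[e^{\ii\alpha_v}\cos\gamma_v\,\chi_y(v)],\\
        \psi(1,y)&=\ii\,\E_v[e^{\ii\alpha_v}\sin\gamma_v\,\chi_y(v)].
    \end{align}
    Up to a constant, $-L/2$ equals
    \begin{equation}
        \ell=\delta\log|N\psi(0,0)|+(1-\delta)\E_y\log|N\psi(1,y)|.
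    \end{equation}

    The function
    \begin{equation}
        f(\gamma)=\delta\log(N-1+\cos\gamma)+(1-\delta)\log\sin\gamma
    \end{equation}
    has $f''<0$ on $(0,\pi/2)$.
    Its derivative tends to $+\infty$ at $0$ and is negative at $\pi/2$, so it has a critical point $\gamma^*$ in this interval.
    We expand $\ell$ around the point with $\alpha=0$, $\gamma_0=\gamma^*$ and $\gamma_v=0$ for $v\neq0$.

    Let $a_0=\cos\gamma^*$, $a_v=1$ for $v\neq0$, and $A=\sum_va_v$.
    From $|N\psi(0,0)|^2=\sum_{v,v'}\cos\gamma_v\cos\gamma_{v'}\cos(\alpha_v-\alpha_{v'})$ we obtain, up to terms of third order,
    \begin{equation}
    \begin{split}
        \log|N\psi(0,0)|={}&\log(N-1+\cos\gamma_0)-\frac1{2A}\sum_{v\neq0}\gamma_v^2\\
        &-\frac1{4A^2}\sum_{v,v'}a_va_{v'}(\alpha_v-\alpha_{v'})^2.
    \end{split}
    \end{equation}
    Next, $|N\psi(1,y)|=\sin\gamma_0\,|1+\sum_{v\neq0}\epsilon_v\chi_y(v)|$ with $\epsilon_v=e^{\ii(\alpha_v-\alpha_0)}\sin\gamma_v/\sin\gamma_0$.
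    In the series of the logarithm, the average over $y$ removes the linear term and turns the quadratic term into $-\frac12\re\sum_{v\neq0}\epsilon_v^2$.
    Again up to terms of third order,
    \begin{equation}
        \E_y\log|N\psi(1,y)|=\log\sin\gamma_0-\frac{\sum_{v\neq0}\gamma_v^2}{2\sin^2\gamma^*}.
    \end{equation}
    To second order, $\ell$ is thus $f(\gamma_0)$ plus a negative definite quadratic form in all other coordinates.
    The point is a critical point of $L$ with positive definite Hessian.

    At this point $p(1,y)\leq N^{-2}$ and $p(0,0)\leq1$.
    Hence
    \begin{equation}
    \begin{split}
        L&\geq\delta\log\delta+(1-\delta)\log\bigl((1-\delta)N\bigr)\\
        &\geq(n-3+1/n)\log2.
    \end{split}
    \end{equation}
    No amplitude vanishes there, since $\psi(0,y)=(\cos\gamma^*-1)/N$ for $y\neq0$.
    The gradient of $L$ is therefore smooth jointly in the angles and in all entries of $q$.
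    By the implicit function theorem and continuity, a minimum with positive definite Hessian and $L>(n-3)\log2$ exists for all nearby targets.

    For odd $n$, the function $b(v)=(-1)^{v_1v_2+v_3v_4+\dots}$ satisfies $|\E_v[b\chi_y]|^2=1/N$ for all $y$.
    The angles $\alpha=0$ and $\gamma_v=b(v)\arccos\sqrt\delta$ then give $p=q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curvature}}\label{app:curvature}

\begin{proof}
    Choose $y$ with $r(y)=R$ and use the notation of Appendix~\ref{app:derivation}.
    By Eq.~\eqref{eq:d}, $d(y)$ is antilinear in $c$, so $\langle d(y),\psi(y)\rangle$ is linear in $c$.
    The equation
    \begin{equation}\label{eq:constraint}
        \langle\psi(y),c\rangle=\langle d(y),\psi(y)\rangle
    \end{equation}
    therefore defines a complex subspace $V\subseteq\mathbb{C}^K$ of dimension at least $K-1\geq1$.

    Let $\Lambda$ be the diagonal operator on $\mathbb{C}^K$ with entries $\Lambda_w=\sum_xr(x)|\psi_w(x)|^2\geq0$.
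    Its trace is $K\sum_xr(x)p(x)\leq K$.
    The sum of $\langle c,\Lambda c\rangle$ over an orthonormal basis of $V$ is at most this trace.
    We can thus fix $c\in V$ with
    \begin{equation}
        \|c\|=1,\qquad\langle c,\Lambda c\rangle\leq\frac K{K-1}=\frac{\rho_m}2.
    \end{equation}

    Equations~\eqref{eq:first} and \eqref{eq:constraint} give $p'(y)=0$ for all $\beta$.
    For $x\neq y$, Eq.~\eqref{eq:first} gives $\E_\beta p'(x)^2=2|\langle d(x),\psi(x)\rangle|^2$.
    In both cases, the Cauchy-Schwarz inequality shows that
    \begin{equation}
        \E_\beta p'(x)^2\leq2p(x)\|d(x)\|^2.
    \end{equation}
    Differentiating Eq.~\eqref{eq:loss} twice yields
    \begin{equation}
        L_\tau''=\sum_{x:\,q(x)>0}r(x)\left[\frac{p'(x)^2}{p(x)+\tau}-p''(x)\right].
    \end{equation}
    We average over $\beta$ and insert Eq.~\eqref{eq:second}.
    The terms $2\|d(x)\|^2$ cancel, which leaves
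    \begin{equation}
        \E_\beta L_\tau''\leq-2R+4\langle c,\Lambda c\rangle\leq2(\rho_m-R).
    \end{equation}
    The right side is negative, so the smallest eigenvalue $\lambda$ of the Hessian is negative.
    Equation~\eqref{eq:norm} then gives $\E_\beta L_\tau''\geq\lambda\,\E_\beta\sum_gv_g^2\geq2\lambda$.
    This proves Eq.~\eqref{eq:curvature}.
    At a stable point of $L$ we must have $R\leq\rho_m$, which is Eq.~\eqref{eq:dominate}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:training}}\label{app:training}

\begin{proof}
    Regard the angles as points of a torus.
    Each $p(x)$ is analytic and not identically zero, so $\Omega=\{L<\infty\}$ is open and has full measure.
    On $\Omega$, the loss is analytic with compact sublevel sets.
    By the theorem of {\L}ojasiewicz~\cite{lojasiewicz}, a gradient trajectory of an analytic function that stays in a compact set converges to a critical point.

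    If the limit violates $p\geq q/4$, its Hessian $\mathcal{H}$ has a negative eigenvalue by Theorem~\ref{thm:curvature}.
    The time-one map of the flow has derivative $e^{-\mathcal{H}}$ there, with an eigenvalue larger than one.
    For a $C^1$ self-map of a manifold with everywhere invertible derivative, the points that converge to such unstable fixed points form a null set \cite[Theorem~2]{leepanageas}.
    The time-one map on $\Omega$ satisfies these hypotheses, and the first statement follows.

    For the second statement, we use Theorem~3 of Ref.~\cite{jin}.
    Suppose that a function on $\mathbb{R}^D$ has a range of length at most $\Delta$, an $\ell_1$-Lipschitz gradient and an $\ell_2$-Lipschitz Hessian, and let $0<\epsilon'\leq\ell_1^2/\ell_2$.
    With probability at least $1-\delta$, perturbed gradient descent returns a point with $\lambda_{\min}\geq-\sqrt{\ell_2\epsilon'}$.
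    It takes $O(\ell_1\Delta/\epsilon'^2)$ steps up to a factor polylogarithmic in $D\ell_1\Delta/(\epsilon'^2\delta)$.

    Put $\tau=\varepsilon/2$.
    The range of $L_\tau$ has length at most $\log(1+1/\tau)$.
    Partial derivatives of $p(x)$ of order $k$ are at most $2^k$ in modulus, so those of $L_\tau$ of orders two and three are $O(\tau^{-3})$.
    We may take $\ell_1=\ell_2=CD^{3/2}\tau^{-3}$ with an absolute constant $C\geq1$, and $\epsilon'=\varepsilon^2/\ell_2$.
    At the returned point, Eq.~\eqref{eq:curvature} gives $R\leq4+\varepsilon$.
    Hence $p(x)\geq q(x)/(4+\varepsilon)-\tau\geq q(x)/4-\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

\begin{proof}
    Choose unit vectors $v(j)\in\mathbb{C}^K$ with $\langle v(j),\psi(e_j)\rangle=\sqrt{p(e_j)}$, and put
    \begin{equation}
        f_w(z)=n^{-1/2}\sum_jv_w(j)(-1)^{z_j}.
    \end{equation}
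    Then $F=\E_{w,z}[\bar f_wu_w]$, and so
    \begin{equation}
        F\leq\E_{w,z}|f_w|=\frac\pi2\,\E_{w,\beta}\E_z\bigl|\re(e^{\ii\beta}f_w)\bigr|.
    \end{equation}
    For fixed $w$ and $\beta$, the real part is a sum of independent uniform signs with coefficients $a_j=n^{-1/2}\re(e^{\ii\beta}v_w(j))$.
    These obey $|a_j|\leq\sqrt{K/n}$, and the variance $\sigma^2=\sum_ja_j^2$ satisfies $\E_{w,\beta}\sigma^2=1/2$.

    By the mean central limit theorem with constant one \cite{goldstein}, the Wasserstein-1 distance between such a sum and a centered Gaussian of variance $\sigma^2>0$ is at most $\sum_j|a_j|^3/\sigma^2\leq\sqrt{K/n}$.
    The mean modulus of the sum is thus at most $\sqrt{2/\pi}\,\sigma+\sqrt{K/n}$, which also holds for $\sigma=0$.
    Since $\E_{w,\beta}\sigma\leq1/\sqrt2$,
    \begin{equation}
        F\leq\frac{\sqrt\pi}2\Bigl(1+\sqrt{\pi K/n}\Bigr).
    \end{equation}
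    Equation~\eqref{eq:overlap} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:likelihood}}\label{app:likelihood}

\begin{proof}
    Put $P_j=\sum_xk_j(x)p(x)>0$, and in this proof let $r(x)=\sum_j\omega_jk_j(x)/P_j$.
    Then $\sum_xr(x)p(x)=1$.
    Choose $y$ with $r(y)=R=\max_xr(x)$.
    By Jensen's inequality,
    \begin{equation}
        \mathcal{L}(p)-\mathcal{L}(p^*)\leq\log\sum_xr(x)p^*(x)\leq\log R,
    \end{equation}
    so it suffices to bound $R$.
    Along any line,
    \begin{equation}\label{eq:likelihood-hessian}
        \mathcal{L}''=\sum_j\omega_j\frac{P_j'^2}{P_j^2}-\sum_xr(x)p''(x).
    \end{equation}

    For each branch $b$, take the direction of Appendix~\ref{app:derivation} with $c_w=\delta_{wb}$.
    The only nonzero component of $d(x)$ is $d_b(x)$, and $\sum_x|d_b(x)|^2=1$ by Parseval's identity.
    Hence $Q=\sum_{b,x}r(x)|d_b(x)|^2\leq KR$.
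    Summing Eq.~\eqref{eq:second} over the $K$ directions gives
    \begin{equation}\label{eq:linear-part}
        \sum_b\E_\beta\sum_xr(x)p''(x)=\frac2K(KR+Q-2K).
    \end{equation}

    By Eq.~\eqref{eq:first}, the direction of branch $b$ has $\E_\beta P_j'^2\leq2K^{-2}(A_{jb}+B_{jb})^2$, where
    \begin{equation}
    \begin{split}
        A_{jb}&=k_j(y)|\psi_b(y)|,\\
        B_{jb}&=\sum_xk_j(x)|\psi_b(x)||d_b(x)|.
    \end{split}
    \end{equation}
    We have $\sum_{b,x}k_j(x)|\psi_b(x)|^2=KP_j$.
    It follows that $\sum_bA_{jb}^2\leq KP_jk_j(y)$ and, by the Cauchy-Schwarz inequality, $B_{jb}^2\leq KP_j\sum_xk_j(x)|d_b(x)|^2$.
    Minkowski's inequality with weights $\omega_j/P_j^2$ now yields
    \begin{equation}\label{eq:square-part}
        \sum_b\E_\beta\sum_j\omega_j\frac{P_j'^2}{P_j^2}\leq\frac2K\bigl(\sqrt R+\sqrt Q\bigr)^2.
    \end{equation}
    At a stable point, Eqs.~\eqref{eq:likelihood-hessian}, \eqref{eq:linear-part} and \eqref{eq:square-part} imply
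    \begin{equation}
    \begin{split}
        0&\leq R+2\sqrt{RQ}-KR+2K\\
        &\leq2K-R(K-1-2\sqrt K).
    \end{split}
    \end{equation}
    For $K\geq8$, the last bracket exceeds $K/6$, which gives both inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

\begin{proof}
    Let $c=\sqrt t\,\bar\zeta$ with $0<t<1$ and $\zeta$ uniform on the unit circle.
    Equation~\eqref{eq:mobius} can be written as $u^{\mathrm{new}}=c\chi_y+(1-t)u/(1+\bar c\chi_yu)$.
    Thus
    \begin{align}
        \psi^{\mathrm{new}}(x)&=\sqrt t\,\bar\zeta\,\delta_{xy}+(1-t)G_x(\zeta),\\
        G_x(\zeta)&=\E_z\frac{u\chi_x}{1+\sqrt t\,\zeta\chi_yu}.
    \end{align}
    The function $G_x$ is holomorphic near the closed unit disk, and $G_x(0)=\psi(x)$.
    Every function $G$ that is holomorphic near this disk satisfies $\E_\zeta\log|G(\zeta)|\geq\log|G(0)|$.
    We apply this to $G_x$ for $x\neq y$, and to $\sqrt t+(1-t)\zeta G_y(\zeta)$, whose modulus on the circle is $|\psi^{\mathrm{new}}(y)|$.
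    The result is
    \begin{align}
        \E_\zeta\log p^{\mathrm{new}}(x)&\geq\log p(x)+2\log(1-t)\quad(x\neq y),\label{eq:keep}\\
        \E_\zeta\log p^{\mathrm{new}}(y)&\geq\log t.\label{eq:inject}
    \end{align}

    For the first statement, take $y$ in the support and $t=q(y)/2$.
    The loss decreases on average by at least
    \begin{equation}
        q(y)\log\frac{r(y)}2+2\bigl(1-q(y)\bigr)\log(1-t).
    \end{equation}
    Since $\log(1-t)\geq-t/(1-t)$, this is at least $q(y)\log(r(y)/(2e))$.
    These bounds sum over the support to $L-\log(2e)$.
    Some step therefore lowers the loss by at least $(L-\log(2e))/M$, and
    \begin{equation}
        L^{(T+1)}-\log(2e)\leq\Bigl(1-\frac1M\Bigr)\bigl(L^{(T)}-\log(2e)\bigr).
    \end{equation}
    Iteration proves the claim.

    For the second statement, list the support as $y_1,\dots,y_M$ and write $q_j=q(y_j)$.
    Starting from $S_M=1$, define backwards
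    \begin{equation}
        t_j=\frac{q_j}{2S_j},\qquad S_{j-1}=S_j(1-t_j)^2.
    \end{equation}
    Then $S_{j-1}\geq S_j-q_j$, so $S_j\geq q_1+\dots+q_j$ and $0<t_j\leq1/2$ by induction.
    Apply the steps at $y_1,\dots,y_M$ in this order, with $|c_j|^2=t_j$ and independent uniform phases.
    Equation~\eqref{eq:inject} at step $j$ and Eq.~\eqref{eq:keep} at all later steps give
    \begin{equation}
    \begin{split}
        \E\log p(y_j)&\geq\log t_j+2\sum_{i>j}\log(1-t_i)\\
        &=\log(t_jS_j)=\log\frac{q_j}2.
    \end{split}
    \end{equation}
    Hence $\E L\leq\log2$, and some choice of the phases has $L\leq\log2$.
\end{proof}

\section{An example for single-gate selection}\label{app:examples}

\begin{example}[Flip-symmetric targets]\label{ex:single}
    Let $m=0$ and let $q$ be invariant under flipping all bits, like an Ising model without fields.
    Matching the means of the bits sets all one-body angles to $\pi/4$, so that $\psi(x)=2^{-n/2}\ii^{|x|}$ and $L=n\log2-H(q)$.
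    Since $\psi(x\oplus g)=\ii^{|g|}\chi_g(x)\psi(x)$, appending the gate $\exp(\ii tX^g)$ gives
    \begin{equation}
        p(x)=2^{-n}\bigl|\cos t+\ii^{|g|+1}\chi_g(x)\sin t\bigr|^2.
    \end{equation}
    For even $|g|$, the distribution stays uniform at every angle.
    For odd $|g|$, it becomes $2^{-n}(1\pm\chi_g(x)\sin2t)$.
    By the symmetry, $\chi_g$ takes both signs with equal probability under $q$, so the loss changes by $-\frac12\log(1-\sin^22t)\geq0$.
    No single gate at any angle lowers the loss, although the loss can be as large as $n-1$ bits.
    Scoring candidates one at a time, whether by higher derivatives or by a full line search, therefore finds no improvement.
    The moves in Eqs.~\eqref{eq:direction} and \eqref{eq:mobius} change many angles together.
\end{example}

\begin{thebibliography}{99}

\bibitem{recio} E. Recio-Armengol, S. Ahmed, and J. Bowles, Train on classical, deploy on quantum: scaling generative quantum machine learning to a thousand qubits, arXiv:2503.02934.

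\bibitem{bjs} M. J. Bremner, R. Jozsa, and D. J. Shepherd, Classical simulation of commuting quantum computations implies collapse of the polynomial hierarchy, Proc. R. Soc. A \textbf{467}, 459 (2011).

\bibitem{grimsley} H. R. Grimsley, S. E. Economou, E. Barnes, and N. J. Mayhall, An adaptive variational algorithm for exact molecular simulations on a quantum computer, Nat. Commun. \textbf{10}, 3007 (2019).

\bibitem{woelckert} S. W\"olckert, G. Stenzel, M. Poppel, C. Linnhoff-Popien, and J. Stein, Gradient blindness in adaptive architecture search for IQP Born machines, arXiv:2611.24174.

\bibitem{kurkin} A. Kurkin, K. Shen, S. Pielawa, H. Wang, and V. Dunjko, Universality and kernel-adaptive training for classically trained, quantum-deployed generative models, arXiv:2510.08476.

\bibitem{shen} K. Shen, S. Pielawa, V. Dunjko, and H. Wang, Characterizing the trainability of instantaneous quantum polynomial circuit Born machines, arXiv:2602.11042.

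\bibitem{lerch} S. Lerch, J. Bowles, R. Puig, E. Armengol, Z. Holmes, and S. Thanasilp, IQP Born machines under data-dependent and agnostic initialization strategies, arXiv:2603.14576.

\bibitem{leekim} Y. Lee and H. Kim, Trainability and mode separation of mixed IQP-QCBMs, arXiv:2607.27883.

\bibitem{tolotti} E. Tolotti, O. Ball\'o-Gimbernat, L. Domingo, E. Blanzieri, and F. Vilari\~no, Exact quadratic functional boosting for IQP circuit Born machines, arXiv:2612.17060.

\bibitem{leemagann} J. Lee, A. B. Magann, H. A. Rabitz, and C. Arenz, Progress toward favorable landscapes in quantum combinatorial optimization, arXiv:2105.01114.

\bibitem{boumal} N. Boumal, V. Voroninski, and A. S. Bandeira, The non-convex Burer-Monteiro approach works on smooth semidefinite programs, in \emph{Advances in Neural Information Processing Systems} (2016).

\bibitem{mei} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, in \emph{Conference on Learning Theory} (2017).

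\bibitem{mcraeboumal} A. D. McRae and N. Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, SIAM J. Optim. \textbf{34}, 1427 (2024).

\bibitem{mcrae} A. D. McRae, Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes, arXiv:2511.19045.

\bibitem{dlkk} K. de Leeuw, J.-P. Kahane, and Y. Katznelson, Sur les coefficients de Fourier des fonctions continues, C. R. Acad. Sci. Paris S\'er. A \textbf{285}, 1001 (1977).

\bibitem{nazarov} F. L. Nazarov, The Bang solution of the coefficient problem, St. Petersburg Math. J. \textbf{9}, 407 (1998).

\bibitem{ortega} O. Ortega-Moreno, The complex plank problem, revisited, Discrete Comput. Geom. \textbf{71}, 683 (2024).

\bibitem{schur} I. Schur, \"Uber Potenzreihen, die im Innern des Einheitskreises beschr\"ankt sind, J. Reine Angew. Math. \textbf{147}, 205 (1917).

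\bibitem{fournier} J. J. F. Fournier, An interpolation problem for coefficients of $H^\infty$ functions, Proc. Amer. Math. Soc. \textbf{42}, 402 (1974).

\bibitem{ostaszewski} M. Ostaszewski, E. Grant, and M. Benedetti, Structure optimization for parameterized quantum circuits, Quantum \textbf{5}, 391 (2021).

\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, How to escape saddle points efficiently, in \emph{International Conference on Machine Learning} (2017).

\bibitem{goodman} J. W. Goodman and A. M. Silvestri, Some effects of Fourier-domain phase quantization, IBM J. Res. Dev. \textbf{14}, 478 (1970).

\bibitem{lojasiewicz} S. {\L}ojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, in \emph{Seminari di Geometria 1982--1983} (Universit\`a di Bologna, 1984), p.~115.

\bibitem{leepanageas} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. \textbf{176}, 311 (2019).

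\bibitem{goldstein} L. Goldstein, Bounds on the constant in the mean central limit theorem, Ann. Probab. \textbf{38}, 1672 (2010).

\end{thebibliography}

\end{document}
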